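# The Trade-Off Between the Size of a Variational Family and Its ELBO Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian generalized linear models are commonly fitted with Gaussian variational distributions, and larger families are used to tighten the ELBO. We determine how much a larger family can gain in the worst case. Consider log-concave posteriors of such models on $\mathbb R^d$ with condition number $\kappa$. Allow any family with a free affine map and $Md^2$ further nats of description. The smallest achievable worst-case gap between log-evidence and ELBO is

$$\frac d2\log\Big(1+\frac{\min\{\log\kappa,\,d\}}{\log(2+M)}\Big)+O(d).$$

For $\kappa\le e^d$ this has three consequences: (A) no location-scale family improves on the Gaussian family by more than $O(d)$; (B) $d^2\,\mathrm{polylog}\,\kappa$ extra bits leave the leading term $\frac d2\log\log\kappa$ unchanged; and (C) a bounded gap per coordinate takes $d^2\kappa^{\Theta(1)}$ bits. With the minimum replaced by $d$, the formula holds for the class of all log-concave densities. There are two contributions: (1) a lower bound that is independent of architecture and already holds for logistic regression; and (2) a matching family, obtained by averaging independent draws from a sparse maximum-entropy model.

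## 1 INTRODUCTION AND RELATED WORK

Variational inference replaces a posterior by the closest member of a fixed family of distributions. Our main targets are posteriors of generalized linear models on $\mathbb R^d$,

$$p(x)=\frac{e^{-V(x)}}{\mathcal Z},\qquad V(x)=\sum_{i=1}^n\ell_i(a_i\cdot x),\qquad I\preceq\nabla^2V\preceq\kappa I, \tag{1}$$

with convex, twice continuously differentiable $\ell_i$ and arbitrary finite $n$. We call this class $\mathcal P(d,\kappa)$ and assume $\kappa\ge2$. A Gaussian prior contributes terms of the same form, so logistic and probit regression are examples.

With $\mathcal H$ denoting differential entropy, a variational distribution $q$ satisfies

$$\log\mathcal Z-\underbrace{\big(\mathcal H[q]-\mathbb E_qV\big)}_{\text{ELBO}}=D_{\mathrm{KL}}(q\,\|\,p).$$

The infimum of this quantity over a family is its *gap*. It is the error that remains after perfect optimization.

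The standard family is the Gaussian one. Its optimization is well understood (Challis and Barber, 2013; Lambert et al., 2022; Diao et al., 2023), and so is its accuracy for nearly Gaussian posteriors (Katsevich and Rigollet, 2024). Finding better families is among the open problems listed by Blei et al. (2017). Work in this direction includes:

- (i) location-scale families with non-Gaussian bases (Margossian and Saul, 2025);
- (ii) normalizing flows (Rezende and Mohamed, 2015), with universality results for log-concave targets (Lee et al., 2021);
- (iii) lower bounds for particular flow architectures (Kong and Chaudhuri, 2020; Koehler et al., 2021);
- (iv) coreset posteriors and their limitations (Huggins et al., 2016; Campbell, 2024);
- (v) trade-offs between rank and accuracy within the Gaussian family (Bhatia et al., 2022).

Each of these analyses concerns one type of family. To our knowledge, the underlying question has remained open: *what is the smallest gap that any family of a given size can guarantee?* We answer it up to a constant per coordinate.

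## 2 A LOWER BOUND FOR ALL VARIATIONAL FAMILIES

We write $c,C$ for positive absolute constants that may change between occurrences, $\gamma=\mathcal N(0,I)$, and $B$ for the Euclidean unit ball. Inside $\mathcal H$ and $D_{\mathrm{KL}}$, a random vector stands for its law. The known results (F1)–(F9) that we use are stated in Appendix A.

### 2.1 The Size of a Family

Let $\mathcal B$ be a finite nonempty set of distributions on $\mathbb R^d$, called bases. It generates the family

$$\mathcal Q(\mathcal B)=\{\text{law of }AY+b\ :\ Y\sim\nu\in\mathcal B,\ A\text{ invertible},\ b\in\mathbb R^d\}.$$

The family has *size at most $M$* if $\log|\mathcal B|\le Md^2$. Size zero gives the location-scale families. A flow, mixture or coreset with $P$ parameters of $s$ bits each lies in a family of size at most $Ps/d^2$. Procedures that query the target while sampling, such as MCMC corrections, are not covered.

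We study the minimax gap

$$R(d,\kappa,M)=\inf_{\log|\mathcal B|\le Md^2}\ \sup_{p\in\mathcal P(d,\kappa)}\ \inf_{q\in\mathcal Q(\mathcal B)}D_{\mathrm{KL}}(q\,\|\,p),$$

and abbreviate

$$\Psi(\Lambda)=\frac d2\log\Big(1+\frac{\Lambda}{\log(2+M)}\Big).$$

### 2.2 Tail Bodies

For an origin-symmetric convex body $L$, let $\|\cdot\|_L$ be its norm and $\operatorname{vr}(L)=(\operatorname{vol}L/\operatorname{vol}B)^{1/d}$ its volume radius.

Fix $\tau\ge1$ and an integer $2\le k\le d$, and put $\delta=16^{-k}$. If $Z$ has a density and a finite mean, its *tail body* is

$$L(Z)=\{v:\ \mathbb E(|v\cdot Z|-\tau)_+\le\delta\}.$$

This is a symmetric convex body, and $L(AZ)=A^{-\top}L(Z)$. The defining function is convex and vanishes at $v=0$, so

$$\|v\|_{L(Z)}\le1+\delta^{-1}\,\mathbb E(|v\cdot Z|-\tau)_+. \tag{2}$$

**Lemma 1** (Large tail bodies cost entropy). *For every such $Z$,*

$$D_{\mathrm{KL}}(Z\,\|\,\gamma)\ge\Big(1-\frac1k\Big)\,d\log\frac{c\sqrt k\,\operatorname{vr}(L(Z))}{\tau}-\log2 .$$

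**Lemma 2** (Random directions defeat all linear images). *Let $L$ be a symmetric convex body, $N\ge d$ and $J=N+d$. Let $v_1,\dots,v_d$ be the coordinate vectors, and let $v_{d+1},\dots,v_J$ be independent and uniform in $B$. With probability at least $1-e^{-Nd}$, every invertible linear image $L'$ of $L$ satisfies*

$$\operatorname{vr}(L')\cdot\frac1J\sum_{j=1}^J\|v_j\|_{L'}\ge c.$$

Both lemmas are proved in Appendix B. Lemma 2 follows the random-polytope method of Gluskin (1981). Each random direction contributes a factor $e^{-d}$ to the failure probability, so about $Md$ directions defeat $e^{Md^2}$ bases at once.

### 2.3 Hard Logistic Posteriors

**Theorem 1** (Lower bound). *Let $\Lambda=\min\{\log\kappa,d\}$. For every family of size at most $M$ there is a $p\in\mathcal P(d,\kappa)$ such that all members $q$ satisfy*

$$D_{\mathrm{KL}}(q\,\|\,p)\ge\Psi(\Lambda)-Cd .$$

*The target can be taken to be a logistic regression posterior with prior $\gamma$, a fixed intercept and $O((1+M)d)$ observations.*

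*Proof.* If $\Lambda<100\log(2+M)$, the claim follows from $D_{\mathrm{KL}}\ge0$. Otherwise set

$$K=\lceil M\rceil+2,\qquad N=Kd,\qquad k=\lfloor\Lambda/8\rfloor,\qquad\tau=1+\sqrt{2\log(2K+2)},\qquad\beta=k/\delta .$$

Then $\max\{2,\Lambda/16\}\le k\le d$, $\ 20K\le e^k$ and $\beta^2\le e^{7k}$.

*Choice of directions.* Discard bases without a density or a finite second moment. Their affine images have infinite divergence from $\gamma$ and, by (3) below, from our target. For each remaining $\nu$, let $L_\nu=L((Y-Y')/2)$, with $Y,Y'$ independent draws from $\nu$.

Draw $v_1,\dots,v_J$ as in Lemma 2. Its conclusion fails for some $L_\nu$ with probability at most $e^{(M-K)d^2}\le e^{-2}$. By (F9) and Markov's inequality, $\sum_jv_jv_j^\top\preceq(1+36K)I$ with probability at least $1/2$. Fix directions with both properties.

*The posterior.* Use covariates $\pm\beta v_j$, intercept $\beta\tau$, and all labels equal to one. Then $p=e^{-U}\gamma/\mathbb E_\gamma e^{-U}$, where

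$$U(x)=\sum_{j=1}^J\sum_{\pm}\log\big(1+e^{\beta(\pm v_j\cdot x-\tau)}\big)\ \ge\ \beta\sum_{j=1}^J(|v_j\cdot x|-\tau)_+ .$$

We have $0\preceq\nabla^2U\preceq\frac{\beta^2}2\sum_jv_jv_j^\top$. Thus $I+\nabla^2U\preceq20K\beta^2I\preceq\kappa I$, and $p\in\mathcal P(d,\kappa)$.

On the polytope $\{x:\max_j|v_j\cdot x|\le\tau-1\}$ we have $U\le2Je^{-\beta}\le d$. By (F5), its Gaussian measure is at least

$$\big(1-2e^{-(\tau-1)^2/2}\big)^J=\Big(1-\frac1{K+1}\Big)^{(K+1)d}\ge4^{-d}.$$

Hence $\log\mathbb E_\gamma e^{-U}\ge-3d$, and every $q$ satisfies

$$D_{\mathrm{KL}}(q\,\|\,p)\ge D_{\mathrm{KL}}(q\,\|\,\gamma)+\mathbb E_qU-3d. \tag{3}$$

*The gap.* Since $k\ge\Lambda/16$ and $\tau^2\le C\log(2+M)$, it suffices to show $D_{\mathrm{KL}}(q\|p)\ge d\log(\sqrt k/\tau)-Cd$ for each member $q$. We may assume $D_{\mathrm{KL}}(q\|p)\le kd$. Then (3) gives $\mathbb E_qU\le(k+3)d\le kJ$.

Let $Z=(X-X')/2$ for independent $X,X'\sim q$. By convexity,

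$$\frac1J\sum_j\mathbb E(|v_j\cdot Z|-\tau)_+\le\frac{\mathbb E_qU}{\beta J}\le\delta .$$

By (2), the average of the norms $\|v_j\|_{L(Z)}$ is at most $2$. The body $L(Z)$ is a linear image of some $L_\nu$, so Lemma 2 gives $\operatorname{vr}(L(Z))\ge c$. Lemma 1 and $\log(\sqrt k/\tau)\le k$ now yield

$$D_{\mathrm{KL}}(Z\,\|\,\gamma)\ge d\log(\sqrt k/\tau)-Cd .$$

Finally, $\mathcal H[Z]\ge\mathcal H[X]-d\log2$ and $\mathbb E|Z|^2\le\mathbb E|X|^2$. Therefore $D_{\mathrm{KL}}(q\|\gamma)\ge D_{\mathrm{KL}}(Z\|\gamma)-d\log2$. Inserting this into (3) completes the proof. ∎

## 3 ENTROPY-BASED FAMILIES THAT ATTAIN THE BOUND

Our families are closed under invertible affine maps, which preserve $D_{\mathrm{KL}}$. We may therefore standardize the target. If $p$ has mean $\mu$ and covariance $\Sigma$, let $X$ have density proportional to $e^{-\tilde V}$, where $\tilde V(x)=V(\mu+\Sigma^{1/2}x)$. Then $X$ is *isotropic*, meaning that it has mean zero and identity covariance. An approximation $Z$ satisfies

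$$D_{\mathrm{KL}}(Z\,\|\,X)=\underbrace{\mathcal H[X]-\mathcal H[Z]}_{\text{entropy difference}}+\underbrace{\mathbb E\tilde V(Z)-\mathbb E\tilde V(X)}_{\text{energy difference}}. \tag{4}$$

We keep the energy difference below $Cd$, so that only entropies need to be compared. Exact reductions of ELBOs to entropies are known at stationary points (Damm et al., 2023; Velychko et al., 2024). An inequality is enough here.

### 3.1 A Maximum-Entropy Codebook

Call a law *strongly log-concave* if it has a log-concave density relative to $\gamma$. The first step controls all one-dimensional tails to a coarse accuracy $\varepsilon$.

**Lemma 3** (Codebook). *For every $M\ge0$ there are $\varepsilon\in(0,\frac12]$ with $\log(1/\varepsilon)\ge c\log(2+M)$ and a set $\mathcal C$ of at most $e^{Md^2}$ strongly log-concave laws with the following property. For every isotropic log-concave $X$, some $Y$ with law in $\mathcal C$ satisfies $\mathcal H[Y]\ge\mathcal H[X]-d/2$, $\ |\mathbb EY|\le2$, and*

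$$\mathbb E(u\cdot Y-t)_+\le\mathbb E(u\cdot X-t)_++\varepsilon\qquad\text{for all }|u|=1,\ t\ge0. \tag{5}$$

*For $M=0$ one can take $\mathcal C=\{\gamma\}$.*

*Proof sketch.* We add violated constraints one at a time and project $\gamma$ onto them in relative entropy. This is feature induction (Della Pietra et al., 1997), analyzed as in totally corrective boosting (Warmuth et al., 2006). It stops after $O(d/\varepsilon^2)$ steps. Appendix C contains the full proof.

### 3.2 Averaging Independent Draws

The error in (5) is too large, because the potential can magnify it by a factor of order $\kappa$. We reduce it without enlarging the codebook. For independent copies $Y_1,\dots,Y_m$ of $Y$, put

$$Z=\frac1{100\,m}\sum_{i=1}^m(Y_i-\mathbb EY). \tag{6}$$

By Lemma 3 and the entropy power inequality (F8),

$$\mathcal H[X]-\mathcal H[Z]\le\frac d2\log m+6d. \tag{7}$$

**Lemma 4** (Averaging amplifies accuracy). *Let $X,Y$ be as in Lemma 3 and $g\sim\mathcal N(0,1)$. For all $|u|=1$ and $t\ge0$,*

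$$\mathbb P(u\cdot Z>t)\le9\,\mathbb P(u\cdot X>t)+\varepsilon^{m/2}\,\mathbb P(g>t).$$

The proof is in Appendix C. The tail error falls exponentially in $m$, while the entropy cost grows only as $\frac d2\log m$.

**Theorem 2** (Upper bounds). *Let $M\ge0$.*

*(a) Some family of size at most $M$ has gap at most $\Psi(\log\kappa)+Cd$ for every $p\in\mathcal P(d,\kappa)$. For $M=0$ it is the Gaussian family.*

*(b) Some family of size at most $M$ has gap at most $\Psi(d)+Cd$ for every log-concave density on $\mathbb R^d$.*

*Proof.* (a) Take $m=\lceil2\log\kappa/\log(1/\varepsilon)\rceil$, so that $\varepsilon^{m/2}\le1/\kappa$. The bases are the laws of (6), one for each element of $\mathcal C$.

Subtracting the tangent at the origin from each term of $\tilde V$ gives

$$W(x):=\tilde V(x)-\tilde V(0)-\nabla\tilde V(0)\cdot x=\sum_i\varphi_i(u_i\cdot x),$$

with unit vectors $u_i$ and convex $\varphi_i\ge0$ satisfying $\varphi_i(0)=0$. By (F1), $\mathbb EW(X)=\mathbb E\tilde V(X)-\tilde V(0)\le d$. By (F3), $\Sigma\preceq I$. Hence $\nabla^2W\preceq\kappa I$ and $\mathbb E_\gamma W\le\kappa d/2$.

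For any real random variable $\xi$,

$$\mathbb E\varphi_i(\xi)=\int_0^\infty\Big[\varphi_i'(t)\,\mathbb P(\xi>t)+|\varphi_i'(-t)|\,\mathbb P(-\xi>t)\Big]\,dt .$$

Both weights are nonnegative. Applying Lemma 4 to $\pm u_i$ and summing over $i$ gives

$$\mathbb EW(Z)\le9\,\mathbb EW(X)+\kappa^{-1}\mathbb E_\gamma W .$$

Since $X$ and $Z$ are centered, the energy difference equals $\mathbb EW(Z)-\mathbb EW(X)\le9d$. By (4) and (7), the gap is at most $\frac d2\log m+15d\le\Psi(\log\kappa)+Cd$.

(b) Now $\tilde V$ may take the value $+\infty$, so we replace $Z$ by a distribution with bounded support. Take $m=\lceil12d/\log(1/\varepsilon)\rceil$, so that $\varepsilon^{m/2}\le e^{-6d}$.

Let $f$ be the log-concave density of $Z$, let $D=\{f\ge e^{-2d}\sup f\}$, and let $b$ be the barycenter of $D$. The base is the uniform distribution on $D'=(D+b)/2$. It depends only on the chosen element of $\mathcal C$.

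By (F1) and Markov's inequality, $\mathbb P(Z\in D)\ge\frac12$, so $\operatorname{vol}(D)\sup f\ge\frac12$. Also by (F1), $\sup f\le e^{d-\mathcal H[Z]}$. Consequently,

$$\log\operatorname{vol}D'\ge\mathcal H[Z]-3d. \tag{8}$$

Let $z=(y+b)/2$ with $y\in D$. The convex set $(y+D)/2$ lies in $D$ and has barycenter $z$. By (F2), for every unit vector $u$,

$$\mathbb P(u\cdot Z>u\cdot z)\ge e^{-1}2^{-d}\operatorname{vol}(D)\,e^{-2d}\sup f\ge e^{-5d}.$$

It follows that $\mathbb P(u\cdot X>u\cdot z)\ge e^{-8d}$, by Lemma 4 if $u\cdot z\ge0$ and by (F2) otherwise.

Choose $u$ so that the convex set $\{\tilde V<\tilde V(z)\}$ lies in $\{x:u\cdot x\le u\cdot z\}$. The inequality $\tilde V(x)+\tilde V(0)\ge2\tilde V(x/2)$ implies $\mathbb Ee^{(\tilde V(X)-\tilde V(0))/2}\le2^d$. Therefore

$$e^{-8d}\le\mathbb P\big(\tilde V(X)\ge\tilde V(z)\big)\le2^de^{-(\tilde V(z)-\tilde V(0))/2}.$$

Thus $\tilde V\le\tilde V(0)+18d$ on $D'$. By Jensen's inequality, $\tilde V(0)\le\mathbb E\tilde V(X)$. Applying (4) to the uniform law on $D'$ and using (7) and (8), the gap is at most $\frac d2\log m+27d\le\Psi(d)+Cd$. ∎

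### 3.3 The Trade-Off and Its Properties

**Theorem 3** (Size and gap). *For all $d\ge1$, $\kappa\ge2$ and $M\ge0$,*

$$\left|R(d,\kappa,M)-\frac d2\log\Big(1+\frac{\min\{\log\kappa,d\}}{\log(2+M)}\Big)\right|\le Cd .$$

*For the class of all log-concave densities, the minimax gap is $\Psi(d)+O(d)$.*

*Proof.* Combine Theorem 1 with Theorem 2(a) if $\kappa\le e^d$, and with Theorem 2(b) otherwise. For the last statement, use Theorem 2(b) and Theorem 1 with $\kappa=e^d$. ∎

For $3\le\kappa\le e^d$ we obtain the following properties.

*Gaussians are optimal at their own size.* For bounded $M$, the minimax gap is $\frac d2\log\log\kappa+O(d)$, and the Gaussian family attains it. No other base, even one designed for the given $d$ and $\kappa$, gains more than $O(d)$. If $M$ is polylogarithmic in $\kappa$, the gain is of lower order as $\kappa\to\infty$.

*A bounded gap per coordinate costs a power of $\kappa$.* For $a\ge0$, a gap of at most $ad$ requires $\log(2+M)\ge ce^{-2a}\log\kappa$. Conversely, $\log(2+M)\ge e^{-2a}\log\kappa$ permits a gap of $(a+C)d$.

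*Mixing does not remove the obstruction.* A mixture $q=\sum_{j\le s}\pi_jq_j$ satisfies $q\ge\pi_jq_j$, and hence $D_{\mathrm{KL}}(q\|p)\ge\min_jD_{\mathrm{KL}}(q_j\|p)-\log s$. Theorem 1 therefore extends to mixtures of up to $e^d$ members, each with its own affine map.

### 3.4 Relation to Convex Geometry

When target and base are uniform on convex bodies, the gap divided by $d$ is the logarithm of their volume ratio. Galicer et al. (2021) showed that every body has volume ratio at least $c\sqrt d$ with respect to some other body. This is the closest earlier lower bound, and it corresponds to $M=0$ and $\Lambda=d$. Theorem 1 covers arbitrary bases, many bases at once, and smooth targets whose condition number need not grow with $d$. Theorem 2(b) has a geometric counterpart in approximation by polytopes with few vertices (Barvinok, 2014).

Square-root logarithmic factors are familiar from comparisons of Gaussian and log-concave vectors (Eldan and Lehec, 2014; Paouris and Pathak, 2026; see also arXiv:2612.43060). The case $M=0$ of Theorem 2(a) is in that spirit. The new content is that no family of comparable size avoids this loss, together with the rate at which larger families reduce it.

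## 4 DISCUSSION

Theorems 1–3 determine the worst-case value of enlarging a variational family. About $Md$ random observations create tail constraints that a family of size $M$ can meet only by giving up entropy. A maximum-entropy model of the same size, followed by averaging, gives up no more than necessary, up to $O(d)$.

The result has three limits. First, we have not optimized the $O(d)$ remainder, and the formula does not resolve gaps below a constant per coordinate. Second, the upper bounds concern representation. The construction uses expectations under the target, and we do not claim an efficient fitting algorithm. Third, for $\kappa<e^d$ the matching upper bound uses the sum structure in (1). The lower bound applies to the larger class of all log-concave targets with condition number $\kappa$, but we do not know whether it is attained there for every $M$.

## A KNOWN RESULTS USED IN THE PROOFS

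We use that linear images and independent sums of log-concave vectors are log-concave, and that $(2/\sqrt d)^d\le\operatorname{vol}B\le(2\pi e/d)^{d/2}$.

**(F1)** If $X$ has density proportional to $e^{-V}$ on $\mathbb R^d$ with $V$ convex, then $\mathbb EV(X)\le\inf V+d$ (Bobkov and Madiman, 2011).

**(F2)** A real log-concave variable $\xi$ has a log-concave tail function and satisfies $\mathbb P(\xi>\mathbb E\xi)\ge1/e$. If its variance is one, its density is at most one (Lovász and Vempala, 2007). If it is symmetric, then $\mathbb E|\xi|^{2k}\le4^k(\mathbb E|\xi|^k)^2$ for integers $k\ge1$ (Barlow et al., 1963).

**(F3)** If $Y$ is strongly log-concave and $f$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(f(Y)-\mathbb Ef(Y))}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, $\operatorname{Cov}Y\preceq I$ (Ledoux, 2001).

**(F4)** Isotropic log-concave densities on $\mathbb R^d$ are bounded by $C^d$ (Klartag and Lehec, 2025). Hence such an $X$ has $D_{\mathrm{KL}}(X\|\gamma)=\mathcal H[\gamma]-\mathcal H[X]\le C_0d$, with $C_0$ absolute.

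**(F5)** Under a centered Gaussian measure, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities (Royen, 2014).

**(F6)** Every symmetric convex body has a linear image $L$ with $\operatorname{vol}L=\operatorname{vol}B$ and $\operatorname{vol}(L\cap B)\ge c^d\operatorname{vol}B$ (Milman, 1986).

**(F7)** Let $k\ge1$ and let $v$ be uniform on a symmetric convex body $L$. Among bodies of given volume, the ball maximizes $\operatorname{vol}\{x:\mathbb E|v\cdot x|^k\le1\}$ (Lutwak and Zhang, 1997).

**(F8)** Independent copies $Y_i$ of $Y$ satisfy $\mathcal H[Y_1+\dots+Y_m]\ge\mathcal H[Y]+\frac d2\log m$ (Cover and Thomas, 2006).

**(F9)** A matrix with $N\ge d$ independent rows uniform in $B$ has expected operator norm at most $3\sqrt{N/d}$. Indeed, a standard Gaussian matrix has expected norm at most $\sqrt N+\sqrt d$ (Vershynin, 2018), and its rows have expected length at least $\sqrt{d/2}$. Jensen's inequality, conditional on the row directions, gives the bound for rows uniform on the sphere. Shortening rows does not increase the norm.

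## B PROOFS FOR THE LOWER BOUND

### B.1 Proof of Lemma 1

Let $v$ be uniform on $L=L(Z)$. Put $h(x)=(\mathbb E_v|v\cdot x|^k)^{1/k}$ and $\Omega=\{h\le4\tau\}$.

For $x\ne0$, the variable $v\cdot x$ is symmetric and log-concave. The Paley–Zygmund inequality and (F2) give

$$\mathbb P_v\big(|v\cdot x|^k\ge h(x)^k/2\big)\ge4^{-k-1}.$$

For $x\notin\Omega$, this event implies $|v\cdot x|\ge2\tau$. Hence $\mathbb E_v(|v\cdot x|-\tau)_+\ge4^{-k-1}$ outside $\Omega$. Averaging over $x=Z$ and using the definition of $L$,

$$\mathbb P(Z\notin\Omega)\le4^{k+1}\delta=4^{1-k}\le1/k .$$

If $w$ is uniform in $B$ and $G\sim\gamma$, polar decomposition gives

$$(\mathbb E|w_1|^k)^{1/k}=\frac{(\mathbb E|w|^k)^{1/k}\,(\mathbb E|G_1|^k)^{1/k}}{(\mathbb E|G|^k)^{1/k}}\ge c\sqrt{k/d},$$

since $k\le d$. Comparing $L$ with the ball $\operatorname{vr}(L)B$ by (F7), we obtain

$$\gamma(\Omega)\le\operatorname{vol}\Omega\le\Big(\frac{C\tau\sqrt{d/k}}{\operatorname{vr}(L)}\Big)^d\operatorname{vol}B\le\Big(\frac{C\tau}{\sqrt k\,\operatorname{vr}(L)}\Big)^d .$$

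Data processing for the indicator of $\Omega$ gives $D_{\mathrm{KL}}(Z\|\gamma)\ge\mathbb P(Z\in\Omega)\log(1/\gamma(\Omega))-\log2$. The claim follows. ∎

### B.2 Proof of Lemma 2

The claim is unchanged if $L$ is replaced by a linear image, so assume the position in (F6). For $S\in\mathbb R^{d\times d}$ put

$$\Phi(S)=\frac1J\sum_j\|Sv_j\|_L,\qquad\mathcal K=\{S:\Phi(S)\le1\}.$$

Then $\mathcal K$ is a convex body in $\mathbb R^{d^2}$. For a constant $\rho$ chosen below, let $\mathcal E$ be the event that some $S_0\in\mathcal K$ has $|\det S_0|\ge\rho^d$.

Outside $\mathcal E$, homogeneity gives $|\det S|^{1/d}\le\rho\,\Phi(S)$ for all $S$. For $L'=S^{-1}L$ this is the claim, with $c=1/\rho$. It remains to bound $\mathbb P(\mathcal E)$.

*Step 1: $\mathcal K$ is always large.* Let $S$ have independent $\mathcal N(0,1/d)$ entries. For fixed $|v|\le1$,

$$\mathbb P(Sv\in L)\ge(d/2\pi)^{d/2}e^{-d/2}\operatorname{vol}(L\cap B)\ge c^d.$$

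By (F5), $\mathbb P(S\in\mathcal K)\ge c^{dJ}$ for every value of the $v_j$. The density of $S$ is at most $(d/2\pi)^{d^2/2}$, and $J\le2N$. Hence, for an absolute $c_1>0$,

$$\operatorname{vol}\mathcal K\ge c_1^{Nd}(\operatorname{vol}B)^d.$$

*Step 2: one large determinant forces many.* Let $\mathcal K'=\{S\in\mathcal K:|\det S|\ge(\rho/9)^d\}$. The inequality of Remez (1936) states that

$$\sup_{[0,1]}|P|\le(4/|E|)^d\sup_E|P|$$

for polynomials $P$ of degree at most $d$ and measurable $E\subset[0,1]$.

On $\mathcal E$, parameterize by $[0,1]$ each maximal segment in $\mathcal K$ that starts at $S_0$. The determinant along it has degree at most $d$. By Remez's inequality, the parameters outside $\mathcal K'$ have measure at most $4/9$. Polar coordinates about $S_0$ then give

$$\operatorname{vol}\mathcal K'\ge\operatorname{vol}\mathcal K\int_0^{1/2}d^2\,t^{d^2-1}\,dt=2^{-d^2}\operatorname{vol}\mathcal K .$$

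*Step 3: $\mathcal K'$ is small on average.* We have

$$\int e^{-d\|y\|_L}\,dy=d!\,d^{-d}\operatorname{vol}L\le\operatorname{vol}B.$$

Thus $\mathbb Ee^{-d\|Sv_j\|_L}\le|\det S|^{-1}$ for each of the $N$ random directions. Moreover,

$$\mathbf 1\{\Phi(S)\le1\}\le e^{dJ}\prod_{j=1}^Je^{-d\|Sv_j\|_L}.$$

Take expectations and integrate over all $S$ with $|\det S|\ge(\rho/9)^d$. The $d$ remaining factors depend on separate columns of $S$, so

$$\mathbb E\operatorname{vol}\mathcal K'\le e^{2Nd}(9/\rho)^{Nd}(\operatorname{vol}B)^d.$$

The three steps and Markov's inequality give $\mathbb P(\mathcal E)\le(18e^2/(c_1\rho))^{Nd}$. Choose $\rho=18e^3/c_1$. ∎

## C PROOFS FOR THE UPPER BOUND

### C.1 Proof of Lemma 3

Fix an integer $r\ge12$ and put $\eta=1/r$. Take a symmetric $\eta$-net of the unit sphere with at most $2(3r)^d$ points. A *test* is a function $f(x)=(u\cdot x-t)_+$ with $u$ in the net and $t\in\{0,\eta,2\eta,\dots,r\}$. Its *level* $b(f)$ is the smallest multiple of $\eta$ strictly above $\mathbb Ef(X)$. Since $\mathbb Ef(X)\le\frac12$, there are at most $r$ possible levels.

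*Projection onto a list.* Given tests $f_j$ with levels $b_j$, maximize

$$\Gamma(\lambda)=-\sum_j\lambda_jb_j-\log\mathbb E_\gamma e^{-\sum_j\lambda_jf_j}\qquad\text{over }\lambda\ge0.$$

The Gibbs variational inequality gives $\Gamma(\lambda)\le D_{\mathrm{KL}}(X\|\gamma)-\sum_j\lambda_j(b_j-\mathbb Ef_j(X))$. Hence a maximizer exists.

The corresponding law $\nu\propto e^{-\sum_j\lambda_jf_j}\gamma$ is strongly log-concave. Optimality gives $\mathbb E_\nu f_j\le b_j$, with equality when $\lambda_j>0$. Thus $D_{\mathrm{KL}}(\nu\|\gamma)=\Gamma(\lambda)$.

Any $\nu'$ with $\mathbb E_{\nu'}f_j\le b_j$ for all $j$ has $\mathbb E_{\nu'}\log(d\nu/d\gamma)\ge\Gamma(\lambda)$. This gives the Pythagorean inequality (Csiszár, 1975)

$$D_{\mathrm{KL}}(\nu'\|\gamma)\ge D_{\mathrm{KL}}(\nu'\|\nu)+D_{\mathrm{KL}}(\nu\|\gamma). \tag{9}$$

In particular, $\nu$ is the unique feasible minimizer of $D_{\mathrm{KL}}(\cdot\|\gamma)$, so it is determined by the list $(f_j,b_j)_j$. The law of $X$ is feasible, and (F4) gives

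$$D_{\mathrm{KL}}(\nu\|\gamma)\le D_{\mathrm{KL}}(X\|\gamma)\le C_0d. \tag{10}$$

*Building the list.* Start with the empty list and $\nu=\gamma$. If some test has $\mathbb E_\nu f>b(f)+\eta$, append it, and let $\nu'$ be the new projection. The Gibbs inequality and (F3) give

$$D_{\mathrm{KL}}(\nu'\|\nu)\ge\eta\,(\mathbb E_\nu f-\mathbb E_{\nu'}f)-\eta^2/2\ge\eta^2/2.$$

By (9) and (10), the procedure stops after at most $T=2C_0dr^2$ steps. Let $\mathcal C$ be the set of final laws as $X$ varies. Counting lists gives

$$|\mathcal C|\le\big(1+2(3r)^d(r^2+1)r\big)^T\le\exp(C_1r^3d^2),$$

with $C_1$ absolute.

*Properties of the final law.* Let $Y$ have this law. By (10) and $\mathbb E|X|^2=d$,

$$\mathcal H[Y]=\tfrac d2\log2\pi+\tfrac12\mathbb E|Y|^2-D_{\mathrm{KL}}(Y\|\gamma)\ge\mathcal H[X]-\tfrac d2 .$$

Every test satisfies $\mathbb Ef(Y)\le\mathbb Ef(X)+2\eta$. The tests with $t=0$ show that $s=\sup_{|u|=1}\mathbb E|u\cdot Y|$ obeys $s\le1+4\eta+\eta s$. Hence $|\mathbb EY|\le s\le2$.

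Given any unit $u$ and $t\ge0$, choose $u'$ in the net within distance $\eta$, and let $t'$ be the largest grid point not above $t$. Then

$$\mathbb E(u\cdot Y-t)_+\le\mathbb E(u'\cdot Y-t')_++2\eta\le\mathbb E(u\cdot X-t')_++5\eta\le\mathbb E(u\cdot X-t)_++6\eta .$$

The last step uses $t-t'\le\eta$ if $t\le r$, and $\mathbb E(u\cdot X-r)_+\le1/(4r)$ otherwise. So (5) holds with $\varepsilon=6/r$.

*Choice of $r$.* Take $r=\lfloor(M/C_1)^{1/3}\rfloor$ if this is at least $12$. Otherwise $M$ is bounded by an absolute constant, and we take $\mathcal C=\{\gamma\}$ and $\varepsilon=\frac12$. This is valid because $\mathcal H[\gamma]\ge\mathcal H[X]$ and $\mathbb Eg_+<\frac12$. In both cases $\log(1/\varepsilon)\ge c\log(2+M)$. ∎

### C.2 Proof of Lemma 4

Write $\xi=u\cdot X$ and $\zeta=u\cdot(Y-\mathbb EY)$. Let $\bar\zeta$ be the mean of $m$ independent copies of $\zeta$. We must bound $\mathbb P(\bar\zeta>100t)$.

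If $t<\frac14$, then (F2) gives $\mathbb P(\xi>t)\ge\frac1e-\frac14>\frac19$, and the claim is immediate.

Let $t\ge\frac14$. By (F3),

$$\mathbb P(\bar\zeta>100t)\le e^{-5000\,mt^2}. \tag{11}$$

Define $h\ge0$ by $e^{-h}=\max\{\mathbb P(\xi>t),\varepsilon\}$. We claim that

$$\mathbb P(\bar\zeta>100t)\le e^{-mh}. \tag{12}$$

For $h\le16$ this follows from (11), so assume $h>16$. By (5) and the Cauchy–Schwarz inequality,

$$t\,\mathbb P(u\cdot Y>2t)\le\mathbb E(\xi-t)_++\varepsilon\le2e^{-h/2}.$$

Since $|\mathbb EY|\le2\le8t$, we obtain $\mathbb P(\zeta>10t)\le8e^{-h/2}$.

By (F2), the function $s\mapsto\log\mathbb P(\zeta>s)$ is concave and is at least $-1$ at zero. For $s\ge10t$ it follows that

$$\log\mathbb P(\zeta>s)\le\frac s{10t}\Big(1+\log8-\frac h2\Big)\le-\frac{hs}{40t}.$$

With $\lambda=h/(80t)$, therefore,

$$\mathbb Ee^{\lambda\zeta}\le e^{10\lambda t}+\int_{10t}^\infty\lambda e^{-\lambda s}\,ds\le e^{h/8}+1\le e^{h/4}.$$

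Chernoff's bound gives $\mathbb P(\bar\zeta>100t)\le(e^{h/4-5h/4})^m$, which is (12).

If $e^{-h}=\mathbb P(\xi>t)$, then (12) proves the lemma. Otherwise $e^{-h}=\varepsilon$, and the geometric mean of (11) and (12) is at most $\varepsilon^{m/2}e^{-2500t^2}$. For $t\ge\frac14$,

$$\mathbb P(g>t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-2500t^2},$$

which completes the proof. ∎
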